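# A Direct Proof of Strong Convergence for Regularized Proximal Point Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract** Djafari Rouhani and Moradi studied the regularized proximal point algorithm for a maximal monotone operator in a real Hilbert space, with step sizes $c_n\to\infty$, bounded errors $e_n$, and anchor weights $t_n$ for which the sums $\sum_{k=1}^m(1-t_k)\cdots(1-t_m)$ are bounded. They proved that the iterates are bounded exactly when the operator has a zero, and that they then converge strongly to the zero nearest the anchor, provided that $e_n/t_n\to0$. We give a short, self-contained proof, in which $e_n\to0$ suffices. Testing the error-free iteration against one of its own subsequences shows that it is a Cauchy sequence, so neither a regularization path nor weak convergence is needed. Their theorem on the implicit scheme follows from a special case. The method also gives both conclusions when $\sum t_n=\infty$, $t_n/c_n^2\to0$ and $e_n/t_n\to0$, which allows bounded and even vanishing step sizes.

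**Keywords** Maximal monotone operator · Proximal point algorithm · Resolvent operator · Approximate zero · Hilbert space

**Mathematics Subject Classification** 47J25 · 47H05 · 47H09

## 1 Introduction

The proximal point algorithm (PPA), studied by Rockafellar [1], approximates the zeros of a maximal monotone operator, and in particular the minimizers of a convex function. Güler [2] showed that it need not converge strongly. A standard remedy, modeled on Halpern's iteration [3], is to pull each iterate toward a fixed anchor. It was developed by Kamimura and Takahashi [4], Xu [5,6], and Boikanyo and Moroşanu [7]. Djafari Rouhani and Moradi [8] treated this algorithm without assuming that a zero exists or that the anchor weights tend to zero. In this paper, we give a simpler proof of their main result [8, Theorem 3.2], and of the theorem on the implicit scheme from which they derived it [8, Theorem 3.1].

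The usual proof of such a result, as in [5], has four steps. One bounds the iterates, invokes the variational inequality for the metric projection, locates the weak cluster points by demiclosedness, and applies a lemma on real sequences. In [8], the first three steps are carried out for the implicit scheme, which the PPA is then shown to track. Moroşanu [9] has a very short proof for a related algorithm. However, it requires the coefficient of the current iterate to tend to zero, and it quotes the strong convergence of the resolvents, due to Bruck [10] and Moroşanu [11]. Step sizes that are merely bounded away from zero were treated by Wang and Cui [12], Aoyama and Toyoda [13] and Sipoş [14]; the proofs in [13,14] add a case distinction based on Maingé's lemma [15]. Pinto [16], following [17,18], removed weak compactness from Xu's proof by a longer, quantitative analysis of approximate projections.

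Of these four steps, our proof keeps only the lemma on real sequences. One identity gives an estimate that is valid for every bounded sequence of approximate zeros, and a subsequence of the error-free iterates turns out to be such a sequence. This estimate yields the existence of a zero, the strong convergence and the identity of the limit. The convergence of the resolvents is obtained as a special case.

Several ingredients have antecedents. Halpern [3] treated the implicit scheme for a nonexpansive map without weak compactness, and approximate solutions replace exact ones in [16–18]. Our function $\varphi$ is the one underlying Edelstein's asymptotic center [19]. Dividing a squared residual by the anchor weight and passing to an extremal subsequence is a known device for split problems, where it is combined with weak compactness; see, e.g., [20]. Studying a sequence through inequalities between its own terms, with no fixed point assumed, is a theme of Djafari Rouhani [21]. Our contribution is the direct Cauchy argument of Proposition 3.1.

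## 2 Preliminaries

Throughout, $H$ is a real Hilbert space, $T:D(T)\subseteq H\rightrightarrows H$ is maximal monotone, and $F:=T^{-1}(0)$. Besides monotonicity,
$$\langle \xi-\eta,\,x-q\rangle\ge0\qquad(\xi\in T(x),\ \eta\in T(q)),$$
we use only the fact that, for $c>0$, the resolvent $J_c:=(I+cT)^{-1}$ is a single-valued nonexpansive map defined on all of $H$ (see [22]). By definition, $x=J_cz$ if and only if $(z-x)/c\in T(x)$. When $F\neq\emptyset$, we write $P_Fu$ for the point of $F$ nearest to $u$. Its existence and uniqueness will come out of the proof. All limits in $H$ are strong limits.

We call a bounded sequence $(q_k)$ an *approximate zero* of $T$ if there are $\eta_k\in T(q_k)$ with $\eta_k\to0$. A constant sequence in $F$ is an approximate zero. If an approximate zero converges to $p$, then $p\in F$, because $q_k=J_1(q_k+\eta_k)$ gives $p=J_1p$.

Fix $u,x_0\in H$ and sequences $(t_n)\subset\,]0,1]$, $(c_n)\subset\,]0,\infty[$ and $(e_n)\subset H$. The regularized PPA of Xu [6] is
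$$x_{n+1}=J_{c_n}\big((1-t_n)x_n+t_nu+e_n\big),\qquad n\ge0, \tag{1}$$
and the corresponding implicit scheme is
$$v_n=J_{c_n}\big((1-t_n)v_n+t_nu+e_n\big). \tag{2}$$
The hypothesis on the weights in [8, Theorem 3.2], numbered (12) there, is
$$\limsup_{m\to\infty}\ \sum_{k=1}^m(1-t_k)(1-t_{k+1})\cdots(1-t_m)<\infty. \tag{3}$$

We need the following form of a standard lemma (cf. [5, Lemma 2.5]).

**Lemma 2.1** *Suppose that $\sum t_n=\infty$, and that the real sequences $(a_n)$ and $(b_n)$ satisfy $a_{n+1}\le(1-t_n)a_n+t_nb_n$ for all large $n$. Then $\limsup a_n\le\limsup b_n$ in $[-\infty,\infty]$.*

*Proof* Let $b>\limsup b_n$ be real. There is $N$ such that $a_{n+1}-b\le(1-t_n)(a_n-b)$ for $n\ge N$. Hence $a_{n+1}-b\le(a_N-b)\prod_{k=N}^n(1-t_k)\to0$. $\square$

## 3 Main Results

We first treat the algorithm without errors. The theorems of this section are deduced from this case.

**Proposition 3.1** *Suppose that $\sum t_n=\infty$ and $t_n/c_n^2\to0$. Let $w_0\in H$ and*
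$$w_{n+1}=J_{c_n}\big((1-t_n)w_n+t_nu\big),\qquad n\ge0. \tag{4}$$
*If $T$ has an approximate zero, then $F\ne\emptyset$ and $w_n\to P_Fu$.*

*Proof* Define $\xi_n\in T(w_{n+1})$ and $r_n\ge0$ by
$$
\begin{aligned}
c_n\xi_n&=(1-t_n)(w_n-w_{n+1})+t_n(u-w_{n+1}),\\
t_nr_n&=(1-t_n)\|w_n-w_{n+1}\|^2+t_n\|u-w_{n+1}\|^2,
\end{aligned}
$$
and let $r:=\liminf r_n\in[0,\infty]$. These definitions and the convexity of $\|\cdot\|^2$ give
$$\|u-w_{n+1}\|^2\le r_n,\qquad \|\xi_n\|^2\le\frac{t_n}{c_n^2}\,r_n. \tag{5}$$
For any $q\in H$, expanding the two squares on the left about $w_{n+1}$ gives
$$(1-t_n)\|w_n-q\|^2+t_n\|u-q\|^2=\|w_{n+1}-q\|^2+t_nr_n+2c_n\langle\xi_n,w_{n+1}-q\rangle. \tag{6}$$

Let $(q_k)$ be any approximate zero, and put $\varphi(x):=\limsup_k\|x-q_k\|^2$. For fixed $n$, monotonicity gives
$$\langle\xi_n,w_{n+1}-q_k\rangle\ge\langle\eta_k,w_{n+1}-q_k\rangle\to0\qquad(k\to\infty).$$
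Taking $q=q_k$ in (6) and letting $k\to\infty$, we get $\varphi(w_{n+1})\le(1-t_n)\varphi(w_n)+t_n(\varphi(u)-r_n)$. By Lemma 2.1,
$$\limsup_{n\to\infty}\varphi(w_n)\le\varphi(u)-r. \tag{7}$$

We apply (7) to three approximate zeros. The first is the one given by the hypothesis. Since $\varphi\ge0$, it shows that $r<\infty$.

Next, choose a subsequence with $r_{n(k)}\to r$. By (5), $q_k:=w_{n(k)+1}$ is an approximate zero, and its function $\varphi$ satisfies $\varphi(u)\le r$. So (7) gives $\varphi(w_n)\to0$. Since
$$\|w_n-w_m\|\le\varphi(w_n)^{1/2}+\varphi(w_m)^{1/2},$$
the sequence $(w_n)$ is Cauchy. Its limit $p$ is also the limit of $(q_k)$. Hence $p\in F$ and $\|u-p\|^2\le r$.

Finally, for a constant sequence $q_k=q\in F$, (7) gives $\|p-q\|^2\le\|u-q\|^2-\|u-p\|^2$. Thus $p$ is the unique point of $F$ nearest to $u$. $\square$

### 3.1 The Regularization Method

The next theorem contains [8, Theorem 3.1]. There, either $c_n\to\infty$, or $t_n\to0$ and $\liminf c_n>0$. In both cases $c_n/t_n\to\infty$.

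**Theorem 3.1** *The following statements hold:*

(i) *For each $n$, equation (2) has exactly one solution $v_n$.*

(ii) *If $c_n/t_n\to\infty$ and $(e_n/t_n)$ is bounded, then*
$$F\ne\emptyset\iff(v_n)\text{ is bounded}\iff\liminf\|v_n\|<\infty.$$

(iii) *If $c_n/t_n\to\infty$, $e_n/t_n\to0$ and $F\neq\emptyset$, then $v_n\to P_Fu$.*

*Proof* Put $\lambda_n:=c_n/t_n$. Equation (2) says that $(u+e_n/t_n-v_n)/\lambda_n\in T(v_n)$, that is, $v_n=J_{\lambda_n}(u+e_n/t_n)$. This proves (i), and gives $\|v_n-J_{\lambda_n}u\|\le\|e_n\|/t_n$.

For (ii) and (iii), apply Proposition 3.1 with weights $1$ and step sizes $\lambda_n$, so that $w_{n+1}=J_{\lambda_n}u$. If $F\ne\emptyset$, then $J_{\lambda_n}u\to P_Fu$, which gives (iii) and the boundedness in (ii). Conversely, under the assumptions of (ii), any bounded subsequence of $(v_n)$ is an approximate zero, so its existence implies $F\ne\emptyset$. $\square$

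### 3.2 Proximal Point Algorithm

We now prove the main theorem, which contains [8, Theorem 3.2]. The proof does not use Theorem 3.1.

**Theorem 3.2** *Suppose that (3) holds and $c_n\to\infty$, and let $(x_n)$ be generated by (1).*

(i) *If $(e_n)$ is bounded, then*
$$F\ne\emptyset\iff(x_n)\text{ is bounded}\iff\liminf\big(\|x_{n+1}\|+\|x_n\|\big)<\infty.$$

(ii) *If $F\ne\emptyset$ and $e_n\to0$ (in particular, if $F\neq\emptyset$ and $e_n/t_n\to0$), then $x_n\to P_Fu$.*

*Proof* Let $s_0:=0$ and $s_{n+1}:=(1-t_n)s_n+1$. The sum in (3) equals $s_{m+1}-1$, so $K:=\sup s_n<\infty$. Summing $t_ns_n=1+s_n-s_{n+1}$, we get
$$K\sum_{n=0}^{m-1}t_n\ge m-K. \tag{8}$$
Thus $\sum t_n=\infty$. Also $t_n/c_n^2\to0$, so the parameters satisfy the assumptions of Proposition 3.1.

Let $(w_n)$ be generated by (4), and put $d_n:=\|x_n-w_n\|$. Since $J_{c_n}$ is nonexpansive,
$$d_{n+1}\le(1-t_n)d_n+\|e_n\|. \tag{9}$$
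If $\varepsilon>\limsup\|e_n\|$, then $d_{n+1}-\varepsilon s_{n+1}\le(1-t_n)(d_n-\varepsilon s_n)$ for large $n$. Lemma 2.1 with $b_n=0$ gives $\limsup d_n\le K\varepsilon$. Hence
$$\limsup\|x_n-w_n\|\le K\limsup\|e_n\|. \tag{10}$$
If $F\ne\emptyset$, then $w_n\to P_Fu$, and (10) gives both (ii) and the boundedness in (i).

Boundedness clearly implies the last condition in (i). If that condition holds, then $x_n$ and $x_{n+1}$ are both bounded along some subsequence $(n(k))$. Along it,
$$\frac{(1-t_n)x_n+t_nu+e_n-x_{n+1}}{c_n}\in T(x_{n+1})$$
tends to zero. So $(x_{n(k)+1})$ is an approximate zero, and $F\ne\emptyset$ by Proposition 3.1. $\square$

**Remark 3.1** By (8), condition (3) forces $\limsup t_n\ge1/K$. It therefore excludes $t_n\to0$, contrary to [8, Remark 3.3]. Parts (ii) and (iii) of [8, Theorem 3.3], which concern step sizes $c_n\ge\gamma>0$, assume both conditions, and so they hold vacuously.

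The next theorem is a nonvacuous replacement for those two statements. It assumes $\sum t_n=\infty$ in place of (3), and its first part requires a bound on $(e_n/t_n)$ rather than on $(e_n)$. The limit is $P_Fu$, whereas [8, Theorem 3.3] states $P_F(0)$.

**Theorem 3.3** *Suppose that $\sum t_n=\infty$ and $t_n/c_n^2\to0$, and let $(x_n)$ be generated by (1).*

(i) *If $(e_n/t_n)$ is bounded, then $F\ne\emptyset$ if and only if $(x_n)$ is bounded.*

(ii) *If $F\ne\emptyset$ and $e_n/t_n\to0$, then $x_n\to P_Fu$.*

*Proof* Let $(w_n)$ be generated by (4). By (9) and Lemma 2.1, $\limsup\|x_n-w_n\|\le\limsup\|e_n\|/t_n$. So Proposition 3.1 gives (ii) and the "only if" part of (i).

Conversely, let $(x_n)$ be bounded. Then $R:=\sup\|w_n-u\|<\infty$. We claim that $\|u-J_\lambda u\|\le R$ for every $\lambda>0$. Put $q:=J_\lambda u$, and suppose that $\rho:=\|u-q\|>R$. Since $(u-q)/\lambda\in T(q)$,
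$$\langle\xi_n,w_{n+1}-q\rangle\ge\frac1\lambda\langle u-q,w_{n+1}-q\rangle\ge\frac{\rho(\rho-R)}{\lambda}=:\delta>0.$$
Then (6) gives
$$\|w_{n+1}-q\|^2\le(1-t_n)\|w_n-q\|^2+t_n\Big(\rho^2-2\delta\,\frac{c_n}{t_n}\Big).$$
As $c_n/t_n\ge c_n/\sqrt{t_n}\to\infty$, Lemma 2.1 yields $\|w_n-q\|^2\to-\infty$, which is absurd. This proves the claim. Hence $(J_ku)_{k\ge1}$ is an approximate zero, and $F\neq\emptyset$ by Proposition 3.1. $\square$

**Remark 3.2** Part (ii) also holds with $\sum\|e_n\|<\infty$ in place of $e_n/t_n\to0$. Indeed, by (9), Lemma 2.1 applies to $b_n:=\sum_{k\ge n}\|e_k\|$ and $a_n:=d_n+b_n$. For $t_n\to0$ and $\liminf c_n>0$, convergence under either error condition is due to Wang and Cui [12]; see the account in [9]. Theorem 3.3 also admits vanishing step sizes, such as $c_n=(n+1)^{-1/4}$ with $t_n=(n+1)^{-1}$. Examples 3.2 and 3.3 of [8], where $t_n=1/2$ and $c_n=1$, show that both parts can fail if $(t_n/c_n^2)$ is merely bounded.

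**Remark 3.3** The remaining part of [8, Theorem 3.3], part (i), assumes (3), $c_n\ge\gamma>0$ and bounded errors. It compares $(x_n)$ with the sequences $y_{n+1}=J_{c_n}((1-t_n)y_n)$ and $z_{n+1}=J_\gamma((1-t_n)z_n)$. The argument in [8] amounts to two uses of (10), an estimate that needs only (3). First, $(x_n)$ satisfies (1) with anchor $0$ and bounded errors $t_nu+e_n$, so it is bounded if and only if $(y_n)$ is. Second, $(y_n)$ satisfies (1) with anchor $0$, step size $\gamma$ and errors $(1-\gamma/c_n)(y_{n+1}-(1-t_n)y_n)$, so $(z_n)$ is bounded whenever $(y_n)$ is.

## 4 Applications

We record the consequences for the two problems considered in [8, Section 4]. In this section, we assume one of the following:

(a) condition (3) holds, $c_n\to\infty$ and $e_n\to0$;

(b) $\sum t_n=\infty$, $t_n/c_n^2\to0$ and $e_n/t_n\to0$.

### 4.1 Applications to Optimization

**Theorem 4.1** *Assume (a) or (b). Let $f:H\to\,]-\infty,+\infty]$ be proper, convex and lower semicontinuous, and let $(x_n)$ be generated by (1) with $T=\partial f$. Then $f$ has a minimizer if and only if $(x_n)$ is bounded. In that case, $(x_n)$ converges strongly to the minimizer nearest to $u$.*

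*Proof* For such $f$, the subdifferential $\partial f$ is maximal monotone [23], and its zeros are the minimizers of $f$. Apply Theorem 3.2 or 3.3. $\square$

### 4.2 Applications to Variational Inequalities

Let $D\subseteq H$ be nonempty, closed and convex, with normal cone $N_D$, and let $T_0:D\to H$ be monotone and hemicontinuous. Denote by $VI(T_0,D)$ the set of all $z\in D$ such that $\langle T_0z,y-z\rangle\ge0$ for every $y\in D$.

**Theorem 4.2** *Assume (a) or (b), and let $(x_n)$ be generated by (1) with $T=T_0+N_D$. Then $VI(T_0,D)\ne\emptyset$ if and only if $(x_n)$ is bounded. In that case, $(x_n)$ converges strongly to the point of $VI(T_0,D)$ nearest to $u$.*

*Proof* For such $D$ and $T_0$, the operator $T_0+N_D$ with domain $D$ is maximal monotone [24, Theorem 3], and its zero set is $VI(T_0,D)$. Apply Theorem 3.2 or 3.3. $\square$

## 5 Conclusions

We have proved Theorems 3.1 and 3.2 of Djafari Rouhani and Moradi [8] at full strength from the single estimate (7). The argument uses only the monotonicity of $T$, the basic properties of its resolvents and the completeness of $H$. It also relaxes the error condition in their Theorem 3.2 to $e_n\to0$, and it covers bounded or vanishing step sizes whenever $\sum t_n=\infty$, $t_n/c_n^2\to0$ and $e_n/t_n\to0$. Since (6) relies on the inner product, it is natural to ask whether a similarly direct argument exists in Banach spaces.
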